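\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{claimo}{Claim}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\pp}{\mathsf{p}}

\begin{document}

\title{Boundary stabilization of coupled beams with tip mass: an exact criterion, and arbitrary decay rates with two inputs for almost all stiffnesses}
\author{Claude}
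\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ uniform Euler--Bernoulli beams coupled through a tip mass. Cristofaro and Ferrante proved that a feedback of the tip velocity and of the shear rate is exponentially stabilizing if a matrix inequality is feasible. For all gains with invertible shear-rate matrix, we replace this hypothesis by a necessary and sufficient condition and identify the decay rate. We then show that every such plant can be stabilized at any prescribed rate by a finite-dimensional controller with a derivative term, which measures only tip slopes and displacements. For $n\ge2$ and Lebesgue almost every stiffness matrix, two scalar inputs and two scalar outputs are enough, and no control law with one input gives exponential stability in the energy space. For a dense $G_\delta$ set of stiffness matrices, all $n$ inputs are needed.
\end{abstract}

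\section{Introduction}

A payload at the end of a flexible arm hardly moves when the arm vibrates at high frequency. A force applied to the payload therefore has little effect on the high modes, and damping them at a uniform rate is delicate. When several arms share the payload there is a second difficulty, since the natural frequencies of different arms may come close infinitely often.

For one beam with a tip body, Littman and Markus \cite{LM} showed that velocity feedback does not give uniform decay, and Rao \cite{Rao} obtained it with higher order feedback. Conrad and Morg\"ul \cite{CM} proved exponential stability under feedback of the velocity and the shear rate, and Guo \cite{Guo} showed that the spectrum determines the decay rate for all positive gains. Later work treats moment control \cite{CW} and infinite-dimensional observers, with exponential \cite{Mei} or polynomial \cite{FP} decay. Arbitrary decay rates for one beam without tip mass were obtained by backstepping in \cite{SGK}. For several beams, dissipative serial connections are studied in \cite{Aug}, and Diophantine conditions are known to govern simultaneous control \cite{DZ}. The closest work is that of Cristofaro and Ferrante \cite{CF}. Their Theorem~1 extends \cite{CM} to $n$ coupled beams. It assumes a matrix inequality, uses $n$ inputs, and gives an unspecified rate.

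This paper improves that theorem in three respects.
\begin{itemize}
\item \emph{Hypothesis.} For the same controller, Theorem~\ref{th:crit} gives a necessary and sufficient condition and the exact rate. Corollary~\ref{co:design} provides stabilizing gains for almost every coupling matrix $F$ with $\det F>0$. Among the plants so stabilized, some admit no gains at all that satisfy the inequality of \cite{CF}.
\item \emph{Rate.} With a different, dynamic controller, every plant is stabilized at any prescribed rate (Theorem~\ref{th:rapid}). The shear rate is not measured.
\item \emph{Inputs.} For $n\ge2$, the least number of inputs is two for almost every stiffness matrix, and $n$ on a dense $G_\delta$ set (Theorems~\ref{th:rapid} and \ref{th:lower}).
\end{itemize}
Several tools are borrowed. The block diagonalization is an instance of the method of similar operators \cite{BKU}; see \cite{MS} for related basis results. The compensator follows the classical scheme for bounded input and output operators \cite{Sch,CZ}. The choice of gains uses the scaling idea of Fisher and Fuller \cite{FF}, the lower bound is a Hautus test in the spirit of \cite{RW}, and Lemma~\ref{le:arith} uses standard arguments of metric number theory \cite{Har}.

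Section~\ref{sec:model} fixes the model and defines resonances. Section~\ref{sec:exp} treats well-posedness and the stability criterion, and Section~\ref{sec:rapid} treats prescribed rates and the number of inputs. Section~\ref{sec:ex} works out some examples, and Section~\ref{sec:end} concludes.

\section{Model and setup}\label{sec:model}

The plant of \cite{CF} is
\begin{equation}\label{eq:plant}
\begin{gathered}
u_{tt}=-\Lambda u_{xxxx},\quad x\in(0,1),\qquad u(0,t)=u_x(0,t)=u_{xx}(1,t)=0,\\
Mu_{tt}(1,t)=Fu_{xxx}(1,t)+w(t).
\end{gathered}
\end{equation}
Here $\Lambda=\diag(\lambda_1,\dots,\lambda_n)\succ0$, $M=M^T\succ0$, and $F$ is invertible. All plant and gain matrices are real. We call the component $u_j$ the $j$-th beam, and put $C=M^{-1}F\Lambda^{-1}$. ``Almost every'' refers to Lebesgue measure. We use the complexified spaces
\[
\cV=\{u\in H^2((0,1);\Cx^n):u(0)=u'(0)=0\},\qquad
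\cH=\cV\times L^2((0,1);\Cx^n)\times\Cx^n,
\]
with $\|(u,v,h)\|^2=\|u''\|_{L^2}^2+\|v\|_{L^2}^2+|h|^2$.

The first feedback is that of \cite{CM,CF}:
\begin{equation}\label{eq:fb}
w=-Ku_t(1,t)+Du_{xxxt}(1,t),\qquad\det D\ne0.
\end{equation}
Set $B=FD^{-1}$ and $G=\Lambda D^{-1}M$. The closed loop is governed by\footnote{In \cite{CF} the feedback is printed with $D=B^{-1}$, while the operator analysed there corresponds to $D=B^{-1}F$. Both readings are covered, since $D$ is arbitrary. We also correct $\Lambda^{-1}$ to $\Lambda$ in the operator.}
\[
\begin{gathered}
\cA(u,v,\eta)=\big(v,\,-\Lambda u'''',\,-B\eta-B(K-BM)v(1)\big),\\
\dom\cA=\{u\in H^4\cap\cV,\ v\in\cV,\ u''(1)=0,\ \eta=-Fu'''(1)+BMv(1)\}.
\end{gathered}
\]
The hypothesis of \cite[Theorem 1]{CF} is that there are diagonal $P,S\succ0$ with
\begin{equation}\label{eq:lmi}
v^TPg+(BMv-Fg)^TSB(Kv-Fg)>0\qquad\text{for all }(g,v)\in\R^{2n}\setminus\{0\}.
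\end{equation}

The second feedback is $w=-Lu_{xt}(1,t)-L_0u_t(1,t)$. Its closed-loop operator is
\[
\begin{gathered}
\cA_L(u,v,h)=\big(v,\,-\Lambda u'''',\,M^{-1}(Fu'''(1)-Lv'(1)-L_0h)\big),\\
\dom\cA_L=\{u\in H^4\cap\cV,\ v\in\cV,\ u''(1)=0,\ h=v(1)\}.
\end{gathered}
\]
For $L=L_0=0$ this is the open-loop operator $\cA_0$.

We need some classical facts on a single beam. The functions
\[
\ff(\beta)=1+\cos\beta\cosh\beta,\qquad
\pp(\beta)=\beta^{-3}(\sin\beta\cosh\beta-\cos\beta\sinh\beta)
\]
are entire in $\beta^4$. In that variable, their zeros are the eigenvalues of $\partial_x^4$ with clamped--free and clamped--pinned ends respectively. They correspond to positive numbers
\[
\beta^\ff_k=\pi(k-\tfrac12)+O(e^{-k}),\qquad\beta^\pp_k=\pi(k+\tfrac14)+O(e^{-k}),\qquad k\ge1,
\]
and $\ff,\pp$ have no common zero. For each $\beta\in\Cx$, the solutions of $\Phi''''=\beta^4\Phi$ with $\Phi(0)=\Phi'(0)=\Phi''(1)=0$ form a one-dimensional space, spanned by
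\[
\Phi_\beta=\frac{(\sinh\beta+\sin\beta)(\cosh\beta x-\cos\beta x)-(\cosh\beta+\cos\beta)(\sinh\beta x-\sin\beta x)}{2\beta^3}.
\]
One computes
\begin{equation}\label{eq:traces}
\Phi_\beta(1)=\pp(\beta),\qquad\Phi_\beta'(1)=\beta^{-2}\sin\beta\sinh\beta,\qquad\Phi_\beta'''(1)=-\ff(\beta).
\end{equation}
With $\beta_j^4=-s^2/\lambda_j$, let $\mathbf f(s)=\diag(\ff(\beta_j))$, $\mathbf p(s)=\diag(\pp(\beta_j))$, and
\[
\chi(s)=\det\big[s(Ms+K)\mathbf p(s)+(F+Ds)\mathbf f(s)\big].
\]

Finally we define resonances. Give each beam a \emph{type} $\tau_j\in\{\ff,\pp\}$, free or pinned, and let $\Sigma_j=\{\sqrt{\lambda_j}(\beta_k^{\tau_j})^2:k\ge1\}$. A pair $(J,d)$, with $\emptyset\ne J\subset\{1,\dots,n\}$ and $d\in\R^J$, is a \emph{resonance} if some sequence $\omega^\nu\to+\infty$ satisfies
\[
\dist(\omega^\nu+d_j,\Sigma_j)\to0\quad(j\in J),\qquad\dist(\omega^\nu,\Sigma_j)\to\infty\quad(j\notin J).
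\]
Let $\mathcal R^\tau$ be the set of resonances when all beams have type $\tau$. It is nonempty and depends only on $\Lambda$. For $H\in\Cx^{n\times n}$, let $H_J$ be its principal submatrix and $\alpha(H)$ the largest real part of its eigenvalues. Put
\[
\gamma^\tau(H)=\sup_{(J,d)\in\mathcal R^\tau}\alpha(i\diag d+H_J),\qquad
r(\Lambda)=\max_{(J,d)\in\mathcal R^\pp}|J|.
\]

\begin{rmk}[Mechanical interpretation]
At high frequency the tips behave as free ends under \eqref{eq:fb}, and as pinned ends under the second feedback. A resonance lists the beams that vibrate at nearly the same high frequency, together with their detunings.
\end{rmk}

\section{Exponential stabilization}\label{sec:exp}

No dissipativity is assumed. Well-posedness comes from the following statement.

\begin{claimo}\label{cl:main}
Let $A=\cA$ and $\gamma=\gamma^\ff(-2G)$, or let $A=\cA_L$ and $\gamma=\gamma^\pp(iM^{-1}F\Lambda^{-1/2}-M^{-1}L)$. Then:
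\begin{enumerate}
\item[(i)] $A$ has compact resolvent and generates a $C_0$-group on $\cH$.
\item[(ii)] The growth bound of $(e^{tA})_{t\ge0}$ is the supremum of the real parts of the eigenvalues. The same holds for the restriction to the kernel of any finite-rank Riesz projection.
\item[(iii)] $\limsup\Re s=\gamma$ as $|s|\to\infty$ in the spectrum of $A$.
\item[(iv)] For some $R_\nu\to\infty$, the Riesz projections $\Pi_\nu$ for the eigenvalues with $|\Im s|\le R_\nu$ have finite rank and converge strongly to $I$.
\end{enumerate}
\end{claimo}

The proof rests on two lemmas, for which we fix some notation. Let all beams have the same type $\tau$, and write $\beta_k=\beta_k^\tau$. Let $\cI$ be the disjoint union of a finite set $\cI_0$ and $\{1,\dots,n\}\times(\mathbb Z\setminus\{0\})$. Put $\omega_p=0$ on $\cI_0$, and
\[
\omega_{j,\pm k}=\pm\sqrt{\lambda_j}\beta_k^2,\quad\Omega=\diag(\omega_p),\quad
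\rho_p=\operatorname{sgn}(\omega_p)|\omega_p|^{1/2},\quad\langle p\rangle=1+|\rho_p|.
\]
The space $\ell^2_\sigma$ has squared norm $\sum_p\langle p\rangle^{2\sigma}|z_p|^2$. For a matrix $V$ with $|V|_\infty:=\sup|V_{pq}|<\infty$ and $\sigma\in\{0,-1\}$, define in $\ell^2_\sigma$
\[
A_Vz=i\Omega z+Vz,\qquad\dom A_V=\{z\in\ell^1:i\Omega z+Vz\in\ell^2_\sigma\}.
\]

Choose $c_0>0$ with $|\rho_{j,k}-\rho_{j,k'}|\ge c_0$ for $k\ne k'$. Link two indices outside $\cI_0$ if $|\rho_p-\rho_q|<c_0/n$, and call the connected components \emph{clusters}. Up to $n+1$ consecutive members of a cluster span less than $c_0$, so they belong to different beams. Hence a cluster has at most $n$ members, all from different beams. Given $R\ge1$, merge $\cI_0$ and the clusters that meet $\{|\rho_p|\le R\}$ into one finite set. This set and the remaining clusters are the \emph{blocks}.

\begin{lemma}\label{le:block}
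For large $R$, the operator $A_V$ is similar to $i\Omega+W$ with domain $\ell^2_{\sigma+2}$. Here $W$ is block diagonal, and $W_{pq}=V_{pq}+O(\langle p\rangle^{-1/2})$ for $p,q$ in the same block.
\end{lemma}

\begin{proof}
Let $g_{pq}=|\omega_p-\omega_q|^{-1}$ if $p,q$ lie in different blocks, and $g_{pq}=0$ otherwise. We always have $|\omega_p-\omega_q|\ge\frac12|\rho_p-\rho_q|(|\rho_p|+|\rho_q|)$. In different blocks, $|\rho_p-\rho_q|\ge\min(1,c_0/n)$ and $|\rho_p|+|\rho_q|\ge R$. So, with constants independent of $R$,
\[
g_{pq}\le\frac{c}{(1+|\rho_p-\rho_q|)(\langle p\rangle+\langle q\rangle)}
\le\frac{c\,\max(R,\langle p\rangle)^{-1/2}}{(1+|\rho_p-\rho_q|)^{3/2}}.
\]
A unit interval contains a bounded number of the $\rho_q$. Therefore
\begin{equation}\label{eq:rows}
\sum_qg_{pq}\le c'\max(R,\langle p\rangle)^{-1/2}\le\varepsilon:=c'R^{-1/2}.
\end{equation}
Since $g$ is symmetric, its norm on $\ell^1$ and on $\ell^2_0$ is at most $\varepsilon$. Moreover
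\[
\langle p\rangle^{-1}g_{pq}\langle q\rangle\le c\,\langle p\rangle^{-1}(1+|\rho_p-\rho_q|)^{-1}.
\]
The right side is square summable in $(p,q)$, and each $g_{pq}$ vanishes for large $R$. So the norm of $g$ on $\ell^2_{-1}$ also tends to $0$ as $R\to\infty$.

For a matrix $Z$, let $Z^\flat$ be its block diagonal part. Let $(\Gamma Z)_{pq}=iZ_{pq}/(\omega_p-\omega_q)$ for $p,q$ in different blocks, and $0$ otherwise. Consider the equation
\begin{equation}\label{eq:fix}
Z=V+V\,\Gamma Z-(\Gamma Z)Z^\flat.
\end{equation}
By \eqref{eq:rows}, both $|Z'\,\Gamma Z|_\infty$ and $|(\Gamma Z)Z'|_\infty$ are at most $\varepsilon|Z|_\infty|Z'|_\infty$. If $6\varepsilon|V|_\infty\le1$, the right side of \eqref{eq:fix} thus maps the ball $|Z|_\infty\le2|V|_\infty$ into itself, with Lipschitz constant at most $5/6$. Let $Z$ be the fixed point, $W=Z^\flat$ and $U=I+\Gamma Z$. By \eqref{eq:rows} and \eqref{eq:fix},
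\[
Z_{pq}-V_{pq}=O(\langle p\rangle^{-1/2}+\langle q\rangle^{-1/2}).
\]
The weights $\langle p\rangle$ are uniformly comparable within a block. This gives the estimate on $W$ and shows that $W$ is bounded on $\ell^2_\sigma$. For large $R$, the operator $U$ is bounded on $\ell^1$ and is an isomorphism of $\ell^2_\sigma$.

Since $i[\Omega,\Gamma Z]=W-Z$, equation \eqref{eq:fix} is the matrix identity
\[
(i\Omega+V)U=U(i\Omega+W).
\]
Apply it to the truncations of $z\in\ell^2_{\sigma+2}\subset\ell^1$ and pass to the limit in each coordinate. This shows that $A_V$ extends $U(i\Omega+W)U^{-1}$. For large real $s$, the operator $s-U(i\Omega+W)U^{-1}$ is onto. For large real $s$ the operator $s-A_V$ is also injective, because $A_Vz=sz$ gives
\[
\|z\|_{\ell^1}\le|V|_\infty\|z\|_{\ell^1}\sum_p|s-i\omega_p|^{-1},
\]
and the sum tends to $0$. Hence the two operators coincide.
\end{proof}

\begin{lemma}\label{le:modal}
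Each of $\cA$ and $\cA_L$ is similar to an operator $A_V$ such that $V_{(j,k),(l,k')}\to H_{jl}$ as $k,k'\to+\infty$. For $\cA$ the type is free, $\sigma=0$ and $H=-2G$. For $\cA_L$ the type is pinned, $\sigma=-1$ and $H=iM^{-1}F\Lambda^{-1/2}-M^{-1}L$.
\end{lemma}

\begin{proof}
Let $\psi(x)=(3x^2-x^3)/2$, so that $\psi(1)=1$, $\psi''(1)=0$ and $\psi'''=-3$.

\emph{The operator $\cA$.} Let $\phi_k$ be the real orthonormal clamped--free eigenfunctions. Multiplying their equation by $x\phi_k'$ and integrating gives $\phi_k(1)^2=4$, and we take $\phi_k(1)=2$. Let $u_{jk},v_{jk}$ be the coefficients of $u_j,v_j$ in this basis. The coordinates
\[
z_{j,\pm k}=v_{jk}\pm i\omega_{j,k}u_{jk},\qquad(z_p)_{p\in\cI_0}=\eta
\]
define an isomorphism $\cH\to\ell^2_0$. For $y=(u,v,\eta)\in\dom\cA$ put
\[
f=\Lambda u'''(1)=Gv(1)-\Lambda F^{-1}\eta.
\]
Integration by parts shows that the $(j,k)$ coordinate of $\cA y$ is $i\omega_{j,k}z_{j,k}-2f_j$. Thus $\Omega z$ is bounded, and $z\in\ell^1$. The expansion of $v\in\cV$ converges in $H^2$, so $v_j(1)=\sum_{k\ne0}z_{j,k}$. Substituting this into $f$ and into the third component of $\cA y$ gives $\cA\subset A_V$, where $|V|_\infty<\infty$ and $V_{(j,k),(l,k')}=-2G_{jl}$.

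Conversely, let $z\in\dom A_V$ and put $f=G(\sum_kz_{l,k})_l-\Lambda F^{-1}\eta$. Adding and subtracting the coordinates $(j,\pm k)$ of $A_Vz$ shows that $(\omega_{j,k}v_{jk})_k$ and $(\omega_{j,k}^2u_{jk}+2f_j)_k$ are square summable. The first fact gives $v\in\cV$. Since $\int\psi\phi_k=6\beta_k^{-4}$, the second says that $u+\frac13\psi\Lambda^{-1}f$ is in the domain of the clamped--free operator. Hence $u\in H^4$, $u''(1)=0$ and $\Lambda u'''(1)=f$, so $y\in\dom\cA$.

\emph{The operator $\cA_L$.} The orthonormal clamped--pinned eigenfunctions are
\[
\phi_k=c_k\Big[\sin\beta_k(1-x)-\frac{\sin\beta_k}{\sinh\beta_k}\sinh\beta_k(1-x)\Big],\qquad0<c_k\to\sqrt2.
\]
Therefore $\phi_k'(1)\sim-\sqrt2\beta_k$, $0<\phi_k'''(1)\sim\sqrt2\beta_k^3$, and
\[
\psi_k:=\int_0^1\psi\phi_k=\beta_k^{-4}\phi_k'''(1)\sim\sqrt2/\beta_k.
\]
Now let $u_{jk},v_{jk}$ be the coefficients of $u_j-\psi u_j(1)$ and $v_j-\psi h_j$, and set
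\[
z_{j,\pm k}=\psi_k^{-1}(v_{jk}\pm i\omega_{j,k}u_{jk}),\qquad(z_p)_{p\in\cI_0}=(u(1),h).
\]
This identifies $\cH$ with $\ell^2_{-1}$ and $\dom\cA_L$ with $\ell^2_1$. Put $e=M^{-1}(Fu'''(1)-Lv'(1)-L_0h)$. The coordinates of $\cA_Ly$ are $i\omega_{j,k}z_{j,k}-e_j$ and $(h,e)$. On the domain the two expansions converge in $H^4$ and $H^2$ respectively, so
\begin{align*}
u_l'''(1)&=-3u_l(1)+\sum_{k\ge1}\frac{\psi_k\phi_k'''(1)}{2i\omega_{l,k}}(z_{l,k}-z_{l,-k}),\\
v_l'(1)&=\tfrac32h_l+\sum_{k\ge1}\frac{\psi_k\phi_k'(1)}2(z_{l,k}+z_{l,-k}).
\end{align*}
The coefficients of $z_{l,k}$ tend to $-i\lambda_l^{-1/2}$ and $-1$. This gives a matrix $V$ with bounded entries and the stated limit. Finally $\dom A_V=\ell^2_1$, because $V\ell^1\subset\ell^\infty\subset\ell^2_{-1}$ and $\ell^2_1\subset\ell^1$.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:main}]
By the two lemmas we may replace $A$ by $i\Omega+W$. This is a bounded perturbation of a skew-adjoint operator with compact resolvent, which gives (i).

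The spectrum is the union of the spectra of the diagonal blocks. The eigenvalues of a block lie within a uniformly bounded distance of its numbers $i\omega_p$. The clusters are symmetric about $0$, and the gaps in $\omega$ between consecutive clusters tend to infinity. Taking $R_\nu$ at the midpoints of these gaps gives (iv).

Let $A'$ be the diagonal block of a cluster. It is unitarily equivalent to $\Delta+N$, with $\Delta$ diagonal and $N$ strictly upper triangular. The Hermitian part of $A'$ is bounded independently of the cluster, and hence so is $N$. The variation of constants series for $e^{t(\Delta+N)}$ stops after $n$ terms, so
\[
\|e^{tA'}\|\le c(1+t)^{n-1}e^{\alpha(A')t},\qquad t\ge0,
\]
with one constant $c$ for all clusters. This proves (ii), since a finite-rank Riesz projection affects only finitely many blocks.

For (iii) it suffices to consider $\Im s\to+\infty$, as the original operator is real. Take any sequence of clusters tending to $+\infty$. Pass to a subsequence along which the set of beams involved is fixed and all differences of frequencies converge in $[-\infty,\infty]$. The cluster splits into groups with bounded mutual differences. Let $\omega^\nu$ be a frequency in one group, and $J$ the set of beams of that group. The limits $d_j$ of $\omega_p-\omega^\nu$ in the group form a resonance $(J,d)$.

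In the matrix $s+i\omega^\nu-A'$, divide each row $q$ outside the group by $i(\omega^\nu-\omega_q)$. By the two lemmas, the resulting determinant converges locally uniformly to $\det(s-i\diag d-H_J)$. By Hurwitz's theorem, $|J|$ eigenvalues of $A'-i\omega^\nu$ converge to those of $i\diag d+H_J$. Different groups drift apart, so this accounts for all eigenvalues of $A'$. Thus the upper limit in (iii) is at most $\gamma$. Conversely, every resonance arises in this way, because large frequencies at bounded distance lie in one cluster. This proves (iii).
\end{proof}

The next lemma determines the resonances of a typical system.

\begin{lemma}\label{le:arith}
Let $n\ge2$. The following hold for every assignment of types.
\begin{enumerate}
\item[(a)] For almost every $\Lambda$, each resonance has $|J|\le2$, and each pair $(J,d)$ with $|J|=2$ is a resonance.
\item[(b)] For $\Lambda$ in a dense $G_\delta$ subset of $(0,\infty)^n$, each pair $(\{1,\dots,n\},d)$ is a resonance.
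\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many assignments, so we fix one.

(a) Let $a_j=\pi\lambda_j^{1/4}/2$ for a free beam and $a_j=\pi\lambda_j^{1/4}/4$ for a pinned beam. The elements of $\Sigma_j$ have the form $a_j^2x^2+o(1)$ with $x\in\mathbb N$, and every large $x\equiv1\pmod4$ occurs.

Suppose that three beams $j,l,l'$ belong to a resonance, and put $\xi=a_j/a_l$, $\xi'=a_j/a_{l'}$. Then, for some integer $c$ and infinitely many $x$, both $\xi x$ and $\xi'x$ are within $c/x$ of an integer. For a given $x$, this restricts $(\xi,\xi')$ in a bounded box to a set of measure $O(x^{-2})$. By the Borel--Cantelli lemma, such $\Lambda$ form a null set.

Next fix a bounded open interval $U$. Let $\mathcal E_Q$ be the union of the intervals $y/x+x^{-2}U$ over coprime positive integers $x\equiv y\equiv1\pmod4$ with $Q\le x\le2Q$. Let $I\subset(0,\infty)$ be a bounded interval. For odd $k$, the pairs $x\equiv y\equiv1\pmod4$ divisible by $k$ form one residue class modulo $4k$. Those with $Q\le x\le2Q$ and $y/x\in I$ number $3|I|Q^2/(32k^2)+O(Q/k+1)$. By M\"obius inversion, the number of coprime pairs is $(3/(4\pi^2)+o(1))|I|Q^2$.

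The corresponding fractions are at least $1/(4Q^2)$ apart. Each interval has length at least $|U|/(4Q^2)$ and lies within $O(Q^{-2})$ of its fraction, so the number of intervals through a point is bounded in terms of $U$. Hence
\[
\liminf_{Q\to\infty}|\mathcal E_Q\cap I|\ge c_U|I|,
\]
where $c_U>0$ does not depend on $I$. The set $\limsup_Q\mathcal E_Q$ therefore fills a proportion at least $c_U$ of every interval. By Lebesgue's density theorem it has full measure in $(0,\infty)$.

Let $U$ run through the intervals with rational endpoints. For almost every $\xi=a_j/a_l$, every real number is then a limit of $x(\xi x-y)$ with $x\to\infty$ and $x\equiv y\equiv1\pmod4$. Along such a sequence,
\[
a_j^2x^2-a_l^2y^2=2a_ja_l\,x(\xi x-y)+o(1).
\]
Given $d_j,d_l$, make this tend to $d_j-d_l$, and take $\omega^\nu=a_j^2x^2-d_j$. The distances from $\omega^\nu$ to the other sets $\Sigma_{l'}$ tend to infinity, since otherwise a subsequence would give a resonance of three or more beams.

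(b) For $d\in\mathbb Q^n$ and $\nu\in\mathbb N$, consider the set of $\Lambda$ for which some $\omega>\nu$ satisfies $\dist(\omega+d_j,\Sigma_j)<1/\nu$ for all $j$. It is open. It is dense because $\beta_{k+1}/\beta_k\to1$, so for large $\omega$ a small change of each $\lambda_j$ puts $\omega+d_j$ in $\Sigma_j$. Take the intersection of these sets and approximate real $d$ by rational ones.
\end{proof}

We can now replace \eqref{eq:lmi} by an exact condition.

\begin{theo}\label{th:crit}
Let $K$ be arbitrary and $D$ invertible, and put $\gamma=\gamma^\ff(-2G)$. Then $\cA$ generates a group $\mathcal T(t)$ on $\cH$, and
\[
\lim_{t\to\infty}\frac{\log\|\mathcal T(t)\|}t=\sup\{\Re s:\chi(s)=0\},\qquad
\limsup_{\chi(s)=0,\ |s|\to\infty}\Re s=\gamma.
\]
The closed loop is exponentially stable if and only if $\gamma<0$ and $\chi$ has no zero with $\Re s\ge0$.

If $n\ge2$ and $\Lambda$ lies outside a null set that does not depend on $M,F,K,D$, then
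\begin{equation}\label{eq:gamma}
\gamma=-\min_{j<l}\Big[G_{jj}+G_{ll}-\sqrt{(G_{jj}-G_{ll})^2+4\max(G_{jl}G_{lj},0)}\Big].
\end{equation}
For such $\Lambda$, we have $\gamma<0$ exactly when all principal minors of $D^{-1}M$ of orders one and two are positive.
\end{theo}

\begin{proof}
An eigenvector of $\cA$ with eigenvalue $s$ is determined by its first component. That component has the form $u_j=c_j\Phi_{\beta_j}$ with $\beta_j^4=-s^2/\lambda_j$. The remaining equation is
\[
s(Ms+K)u(1)=(F+Ds)u'''(1).
\]
By \eqref{eq:traces}, the eigenvalues are the zeros of $\chi$, and Claim~\ref{cl:main} gives the two formulas. If $\gamma<0$, only finitely many zeros have $\Re s\ge\gamma/2$. The criterion follows.

For \eqref{eq:gamma} we use Lemma~\ref{le:arith}(a). Let $J=\{j,l\}$, $a=G_{jj}-G_{ll}$ and $b=G_{jl}G_{lj}$. The eigenvalues of $i\diag d-2G_J$ have real parts $-G_{jj}-G_{ll}\pm x$, where
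\[
(x+iy)^2=(a+it)^2+4b,\qquad t=(d_l-d_j)/2.
\]
If $x\ne0$, eliminating $y=at/x$ gives $(x^2-a^2)(1+t^2/x^2)=4b$. Hence $x^2\le a^2+4\max(b,0)$. This bound is attained at $t=0$ if $b\ge0$, and approached as $t\to\infty$ if $b<0$. A resonance with $J=\{j\}$ contributes $-2G_{jj}$, which does not exceed the value just found for a pair containing $j$. This proves \eqref{eq:gamma}.

The bracket in \eqref{eq:gamma} is positive exactly when $G_{jj},G_{ll}>0$ and $G_{jj}G_{ll}>G_{jl}G_{lj}$. The principal minors of $G$ and of $D^{-1}M$ have the same signs.
\end{proof}

The criterion also shows how to choose the gains. We call a matrix \emph{positive stable} if all its eigenvalues have positive real part.

\begin{coro}\label{co:design}
Fix $\Lambda$ and $M$.
\begin{enumerate}
\item[(a)] If $G+G^T\succ0$ and $CG$ is positive stable, then \eqref{eq:fb} with $D=MG^{-1}\Lambda$ and $K=F\Lambda^{-1}G$ is exponentially stabilizing.
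\item[(b)] Such a $G$ exists for almost every $F$ with $\det F>0$.
\item[(c)] Suppose that $(\{1,\dots,n\},0)\in\mathcal R^\ff$, as happens for scalar $\Lambda$ and for a dense $G_\delta$ set of $\Lambda$. If $\det F<0$, no feedback \eqref{eq:fb} is exponentially stabilizing.
\end{enumerate}
\end{coro}

\begin{proof}
(a) The Hermitian parts of the matrices $i\diag d-2G_J$ are uniformly negative definite, so $\gamma<0$. Since $K=BM$ and $F=BD$,
\[
\chi(s)=\det(s+B)\det[sM\mathbf p(s)+D\mathbf f(s)].
\]
The matrix $B=M(CG)M^{-1}$ is positive stable. At a zero of the second factor we have $s\ne0$, and there is $u=(c_j\Phi_{\beta_j})_j\ne0$ with $\Lambda u'''(1)=sGu(1)$. Multiply $s^2u+\Lambda u''''=0$ by $\bar su^*$, integrate, and take real parts:
\[
\Re s\int_0^1\big(|s|^2|u|^2+|\Lambda^{1/2}u''|^2\big)=-|s|^2\Re\big(u(1)^*Gu(1)\big).
\]
If $\Re s\ge0$, this forces $u(1)=u'''(1)=0$. Then $u=0$, since $\ff$ and $\pp$ have no common zero. This is a contradiction, so Theorem~\ref{th:crit} applies.

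(b) Call a real square matrix $C$ \emph{good} if such a $G$ exists. We use three facts.

First, positive scalars are good. So is a nonsymmetric $2\times2$ matrix with positive determinant: take $G=\left[\begin{smallmatrix}1&-t\\t&1\end{smallmatrix}\right]$ and choose $t$ so that $\operatorname{tr}(CG)=\operatorname{tr}C+t(C_{12}-C_{21})>0$.

Second, goodness is invariant under congruence $C\mapsto T^TCT$, with $G\mapsto T^{-1}GT^{-T}$.

Third, $C$ is good if a leading block $C_1$ and its Schur complement $C_2$ are good, with matrices $G_1,G_2$. Indeed, as $\epsilon\downarrow0$, some eigenvalues of $C\diag(G_1,\epsilon G_2)$ tend to those of $C_1G_1$. The others, divided by $\epsilon$, tend to those of $C_2G_2$.

We show by induction on $n$ that almost every $C$ with $\det C>0$ is good. The first fact covers $n\le2$. Let $n\ge3$ and $C_{12}\ne C_{21}$. If $x^TCx>0$ for some $x$, a rational congruence makes the leading entry positive. Otherwise $C+C^T\preceq0$, and the leading $2\times2$ block has determinant at least $(C_{12}-C_{21})^2/4>0$. In both cases we have a good leading block whose Schur complement has positive determinant. For a fixed congruence and fixed other blocks, the Schur complement is a translate of the trailing block. By induction and Fubini's theorem it is good outside a null set of $C$. There are only countably many rational congruences, so the induction is complete.

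(c) If $\gamma<0$, then $G$ is positive stable, and so $\det D>0$. For real $s$ the diagonal entries of $\mathbf f(s)$ are positive, and $\mathbf p\mathbf f^{-1}=O(s^{-3/2})$ as $s\to+\infty$. Hence $\chi(s)/(s^n\det\mathbf f(s))\to\det D>0$. Since $\chi(0)=2^n\det F<0$, the function $\chi$ has a positive zero.
\end{proof}

\section{Rapid stabilization}\label{sec:rapid}

We now use $m\le n$ scalar inputs and outputs. The controller is
\begin{equation}\label{eq:dyn}
\begin{gathered}
Y=Nu_x(1,t)+N_0u(1,t)\in\R^m,\\
\dot\xi=A_c\xi+B_cY,\qquad w=E(-\kappa\dot Y+C_c\xi),
\end{gathered}
\end{equation}
with $E\in\R^{n\times m}$ and a finite-dimensional state $\xi$. The derivative term will damp the high modes, and $\xi$ will handle the remaining ones. For the latter we need one more lemma.

\begin{lemma}\label{le:mult}
Let $s$ be an eigenvalue of $\cA_0$.
\begin{enumerate}
\item[(a)] Its geometric multiplicity is at most $n$, and $y\mapsto(u(1),u'(1))$ is injective on its eigenspace.
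\item[(b)] If a bounded functional $\zeta$ satisfies $\zeta\cA_0=s\zeta$ and vanishes on all $(0,0,h)$, then $\zeta=0$.
\end{enumerate}
Moreover, given $M$ and $F$, for almost every $\Lambda$ all eigenvalues of $\cA_0$ are geometrically simple.
\end{lemma}

\begin{proof}
The eigenvectors correspond to $u_j=c_j\Phi_{\beta_j}$, with $c$ in the kernel of
\[
T(s,\Lambda)=s^2M\mathbf p(s)+F\mathbf f(s).
\]
At $\beta=\beta_k^\pp$ we have $\tan\beta=\tanh\beta\ne0$, so $\Phi_\beta'(1)\ne0$ by \eqref{eq:traces}. This proves (a).

The problem $s^2u+\Lambda u''''=g$, $u(0)=u'(0)=u''(1)=0$ is solvable for each $g\in L^2$, because its homogeneous solution space has dimension exactly one in each component. Hence the range of $s-\cA_0$ and the vectors $(0,0,h)$ together span $\cH$. This proves (b).

For the last assertion let $n\ge2$. Since $\det T(0,\Lambda)=2^n\det F\ne0$, every zero of $\det T(\cdot,\Lambda)$ has a finite order $l$. Apply the implicit function theorem to $\partial_s^{l-1}\det T$. It shows that the zero set of $\det T$ is covered by countably many real-analytic graphs $s=\varsigma(\Lambda)$ over open boxes. Suppose the assertion fails. Then, on one of these graphs, all minors of $T$ of order $n-1$ vanish for a set of $\Lambda$ of positive measure. By analyticity they vanish on the whole box.

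For $\Lambda$ in the box and any $j$, the kernel of $T(\varsigma(\Lambda),\Lambda)$ contains some $c\ne0$ with $c_j=0$. Only column $j$ of $T$ depends on $\lambda_j$. So $\varsigma(\Lambda)$ is a zero of $\det T(\cdot,\Lambda')$ whenever $\Lambda'$ differs from $\Lambda$ only in $\lambda_j$. On each coordinate segment, the continuous function $\varsigma$ thus takes values in a countable set, and is constant. Hence $\varsigma\equiv s_0$, with $s_0\ne0$.

Now $\det[s_0^2M\diag(\pp(\beta_j))+F\diag(\ff(\beta_j))]$ is entire in $(\beta_1^4,\dots,\beta_n^4)$ and vanishes on a product of segments. So it vanishes identically. Taking all $\beta_j=\beta_1^\pp$ gives $\det F=0$, a contradiction.
\end{proof}

\begin{theo}\label{th:rapid}
Let $m\le n$ be at least $r(\Lambda)$ and at least the geometric multiplicity of each eigenvalue of $\cA_0$. This holds
\begin{itemize}
\item with $m=n$, for every plant;
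\item with $m=2$, for every $n\ge2$, every $M$ and $F$, and almost every $\Lambda$.
\end{itemize}
Then for almost every $E\in\R^{n\times m}$ there are $N,N_0\in\R^{m\times n}$ with the following property. For every $\delta>0$ there are $\kappa>0$ and real matrices $A_c,B_c,C_c$ such that \eqref{eq:plant}, \eqref{eq:dyn} defines a $C_0$-group $\mathcal T(t)$ on $\cH\times\Cx^{\dim\xi}$ satisfying, for some $\mu>0$,
\[
\|\mathcal T(t)\|\le\mu e^{-\delta t},\qquad t\ge0.
\]
\end{theo}

\begin{proof}
The two listed cases follow from Lemmas~\ref{le:arith}(a) and \ref{le:mult}. Put $b=M^{-1}E$, and define bounded operators by
\[
\cB a=(0,0,ba),\qquad\cC(u,v,h)=Nu'(1)+N_0u(1).
\]
Then $\cC\cB=0$, and $\dot Y=\cC\cA_0y$ along classical solutions.

\emph{Step 1: inputs and outputs.} The operator $\cA_0$ has countably many eigenvalues. Its resolvent is compact, so the left and right eigenspaces have the same dimension, which is at most $m$. Almost every real linear map into $\Cx^m$ is injective on a given complex subspace of dimension at most $m$, since a suitable minor is a nonzero polynomial in its entries. By Lemma~\ref{le:mult}, for almost every $E$ we thus have $\zeta\cB\ne0$ for all left eigenvectors $\zeta$ of $\cA_0$. Likewise, for almost every $(N,N_0)$ we have $\cC y\ne0$ for all eigenvectors $y$.

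Fix such an $E$ for which, in addition, any $m$ rows of $b$ are independent. Then $(bb^T)_J\succ0$ whenever $|J|\le m$. Choose $(N,N_0)$ as above, and so close to $(b^T,0)$ that for some $c>0$
\[
(bN)_J+(bN)_J^T\succeq2cI\qquad\text{whenever }|J|\le m.
\]

\emph{Step 2: high modes.} Let $A=\cA_0-\kappa\cB\cC\cA_0$. This is $\cA_L$ with $L=\kappa EN$ and $L_0=\kappa EN_0$. Every resonance in $\mathcal R^\pp$ has $|J|\le m$, so the number $\gamma$ of Claim~\ref{cl:main} satisfies
\[
\gamma\le\|M^{-1}F\Lambda^{-1/2}\|-c\kappa.
\]
Fix $\kappa$ with $\gamma<-2\delta$. Only finitely many eigenvalues of $A$ have $\Re s\ge-2\delta$. Let $\Pi$ be their Riesz projection. On $\ker\Pi$ the growth bound is at most $-2\delta$.

\emph{Step 3: low modes.} If $Ay=sy$ and $\cC y=0$, then $\cC\cA_0y=\cC Ay=0$. So $\cA_0y=sy$, and $y=0$ by Step 1. If $\zeta A=s\zeta$ and $\zeta\cB=0$, then $\zeta\cA_0=s\zeta$, and $\zeta=0$. By the Hautus test, the finite-dimensional system on $\Pi\cH$ is controllable and observable.

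The projections $\Pi$ and $\Pi_\nu$ are real, since they belong to spectral sets that are invariant under conjugation. Pole placement gives real bounded operators $\cK=\cK\Pi$ and $\cL=\Pi\cL$ such that $A+\cB\cK$ and $A+\cL\cC$ have growth bound at most $-2\delta$. Here we use that both are triangular with respect to $\Pi\cH\oplus\ker\Pi$.

\emph{Step 4: the compensator.} Take $\nu$ so large that $\Pi_\nu\Pi=\Pi$. On the finite-dimensional space $\Pi_\nu\cH$ define
\[
\dot\xi=(A+\Pi_\nu\cB\cK+\cL\cC)\xi-\cL Y,\qquad C_c\xi=\cK\xi.
\]
The closed-loop operator is a bounded perturbation of $A\oplus0$, so it generates a group. With $e=y-\xi$, its trajectories satisfy
\begin{align*}
\dot y&=(A+\cB\cK)y-\cB\cK e,\\
\dot e&=(A+\cL\cC)e+(I-\Pi_\nu)\cB\cK(y-e).
\end{align*}
Without the last term this is a triangular system on $\cH\times\cH$, independent of $\nu$, with growth bound at most $-2\delta$. Since $\cB$ has finite rank, Claim~\ref{cl:main}(iv) gives $\|(I-\Pi_\nu)\cB\|\to0$. For large $\nu$, the bounded perturbation theorem yields the rate $\delta$.
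\end{proof}

\begin{rmk}
The term $\dot Y$ is unbounded on $\cH$, so there is no conflict with the impossibility of exponentially stabilizing a unitary group by compact feedback. The input $w$ is continuous if the initial state is in $\dom\cA_0$. For a general state in $\cH$, it is the distributional derivative of a continuous function.
\end{rmk}

The numbers of inputs in Theorem~\ref{th:rapid} cannot be lowered by another control law. Call $E\in\R^{n\times m}$ \emph{stabilizing} if there is a constant $c$ with the following property. For each $y_0$ in a dense set of real states, some $a\in L^1_{\rm loc}([0,\infty);\R^m)$ makes the mild solution of $\dot y=\cA_0y+\cB a$, $y(0)=y_0$, satisfy
\[
\int_0^\infty\|y(t)\|\,dt\le c\|y_0\|.
\]
Neither a bound on $a$ nor a feedback structure is required. The matrices $E$ of Theorem~\ref{th:rapid} are stabilizing.

\begin{theo}\label{th:lower}
Let $n\ge2$.
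\begin{enumerate}
\item[(a)] For almost every $\Lambda$ and all $M,F$, no $E\in\R^{n\times1}$ is stabilizing.
\item[(b)] For $\Lambda$ in a dense $G_\delta$ set and all $M,F$, no $E\in\R^{n\times m}$ with $m<n$ is stabilizing.
\end{enumerate}
\end{theo}

\begin{proof}
Suppose that $E$ is stabilizing, and put $b=M^{-1}E$.

\emph{Step 1: an obstruction.} Let $\theta\in\R^n\setminus\{0\}$ and $\beta_1,\dots,\beta_n>0$ satisfy
\begin{equation}\label{eq:star}
\theta^Tb=0,\qquad\ff(\beta_j)(C^T\theta)_j=\beta_j^4\pp(\beta_j)\theta_j\quad(j=1,\dots,n).
\end{equation}
Suppose that all the numbers $\omega_j=\sqrt{\lambda_j}\beta_j^2$ are within $\epsilon$ of some $\omega\in\R$. We show that $2c\epsilon\ge1$.

By \eqref{eq:traces} and \eqref{eq:star}, a multiple $\varphi_j$ of $\Phi_{\beta_j}$ satisfies $\varphi_j(1)=(C^T\theta)_j$ and $\varphi_j'''(1)=-\beta_j^4\theta_j$. Define
\[
\zeta_j(u,v,h)=\int_0^1\varphi_j(v_j+i\omega_ju_j)+\theta_j\big(h_j+i\omega_ju_j(1)\big),\qquad\zeta=\sum_j\zeta_j.
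\]
Then $\zeta\ne0$ and $\zeta\cB=0$. For $y\in\dom\cA_0$, integration by parts gives
\[
\zeta_j(\cA_0y)=i\omega_j\zeta_j(y)+\theta_j(C\Lambda u'''(1))_j-(C^T\theta)_j\lambda_ju_j'''(1).
\]
The last two terms cancel in the sum over $j$. The $\zeta_j$ act on mutually orthogonal subspaces of $\cH$. Hence $\zeta\cA_0-i\omega\zeta=\sum_ji(\omega_j-\omega)\zeta_j$ has norm at most $\epsilon\|\zeta\|$.

Along a solution as in the definition, $e^{-i\omega t}\zeta(y(t))$ is integrable, and its derivative is bounded by $\epsilon\|\zeta\|\,\|y(t)\|$. So $|\zeta(y_0)|\le c\epsilon\|\zeta\|\,\|y_0\|$. By density this holds for all real $y_0$. Splitting a state into real and imaginary parts gives $2c\epsilon\ge1$.

It remains to solve \eqref{eq:star} with arbitrarily small $\epsilon$.

\emph{Step 2: asymptotics.} As $\beta\to+\infty$,
\[
\Psi(\beta):=\frac{\beta^4\pp(\beta)}{\ff(\beta)}
=\beta\,\frac{\sqrt2\sin(\beta-\pi/4)+O(e^{-\beta})}{\cos\beta+O(e^{-\beta})}.
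\]
This has two consequences.
\begin{enumerate}
\item[(A)] If $\beta^2=(\beta_k^\pp)^2+t$, then $\Psi(\beta)\to t$ as $k\to\infty$, uniformly for bounded $t$.
\item[(B)] If the distance from $\beta^2$ to $\{(\beta_k^\pp)^2:k\ge1\}$ tends to infinity, then $\ff(\beta)/(\beta^4\pp(\beta))\to0$.
\end{enumerate}

\emph{Step 3: the resonance.} In case (b), take any real $\theta\ne0$ with $\theta^Tb=0$, and let $J=\{1,\dots,n\}$. In case (a) we may assume $b\ne0$, since if $E=0$ is stabilizing then so is every $E$. Renumber the beams so that $b_1\ne0$, and either $b_2\ne0$ or $b_2=\dots=b_n=0$. Take $\theta=(-b_2/b_1,1,0,\dots,0)^T$ and $J=\{1,2\}$.

Give the free type to the beams $j\in J$ with $\theta_j=0$, and put $d_j=0$ for them. Give the pinned type to all other beams. For pinned $j\in J$, put $t_j=(C^T\theta)_j/\theta_j$ and $d_j=-\sqrt{\lambda_j}\,t_j$. For $\Lambda$ as in Lemma~\ref{le:arith}, the pair $(J,d)$ is a resonance. Let $\omega^\nu$ be a corresponding sequence.

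\emph{Step 4: solving \eqref{eq:star}.} In case (b), put $\theta^\nu=\theta$. In case (a), take $\omega_j=\omega^\nu$ for $j\ge3$. By (B), the equations \eqref{eq:star} for these $j$ read
\[
\theta_j^\nu=\epsilon_j^\nu(C^T\theta^\nu)_j,\qquad\epsilon_j^\nu\to0.
\]
Together with $b^T\theta^\nu=0$ and $\theta_2^\nu=1$, they form a real linear system whose limit is nonsingular and has the solution $\theta$. So there are solutions $\theta^\nu\to\theta$. If $\theta_1=0$, then $b_2=\dots=b_n=0$, and hence $\theta_1^\nu=0$.

In both cases, therefore, $\theta_j^\nu=0$ for each free beam. Its equation in \eqref{eq:star} holds at any $\beta_k^\ff$, and we can take $\omega_j=\omega^\nu+o(1)$. For pinned $j\in J$ the equation is
\[
\Psi(\beta_j)=(C^T\theta^\nu)_j/\theta_j^\nu=t_j+o(1).
\]
Choose $k$ with $\sqrt{\lambda_j}(\beta_k^\pp)^2=\omega^\nu+d_j+o(1)$. By (A) and the intermediate value theorem, there is a solution with $\beta_j^2=(\beta_k^\pp)^2+t_j+o(1)$. Again $\omega_j=\omega^\nu+o(1)$. For large $\nu$ this contradicts Step 1.
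\end{proof}

\begin{rmk}
By part (b), a design with fewer than $n$ inputs can lose exponential stability under an arbitrarily small change of $\Lambda$. This is a property of the plant and affects every such controller.
\end{rmk}

\section{Numerical examples}\label{sec:ex}

The following three cases can be computed exactly.

a) The example of \cite{CF} has $\Lambda=\diag(15,10)$, $M=\diag(0.1,0.3)$ and $B=\diag(100,50)$. With $D=B^{-1}F$,
\[
F=\begin{bmatrix}2&0.4\\-0.8&1\end{bmatrix},\qquad
G=\frac{25}{58}\begin{bmatrix}150&-90\\80&300\end{bmatrix}.
\]
For $n=2$, the proof of Theorem~\ref{th:crit} shows that the right side of \eqref{eq:gamma} bounds $\gamma$ from above for every $\Lambda$. Here it equals $-2G_{11}$. Since $(3/2)^{1/4}$ is irrational, its odd multiples are dense modulo $2$, so $(\{1\},0)\in\mathcal R^\ff$. Hence $\gamma=-3750/29\approx-129.3$.

b) Let $\Lambda=M=I$, and take
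\[
F=\begin{bmatrix}-2&3\\1&-2\end{bmatrix},\qquad
G=\begin{bmatrix}1&-3\\3&1\end{bmatrix},\qquad
FG=\begin{bmatrix}7&9\\-5&-5\end{bmatrix}.
\]
The eigenvalues of $FG$ are $1\pm3i$. By Corollary~\ref{co:design}(a), the gains $K=FG$ and $D=G^{-1}$ give exponential stability.

For this plant, \eqref{eq:lmi} is infeasible for \emph{every} choice of gains. Suppose it holds, and put $X=F^{-1}B$. Taking $v=0$ shows that $SB$ has positive definite symmetric part, so $B_{11},B_{22}>0$. Taking $g=Xv$ shows the same for $PX$, so $X_{11}$, $X_{22}$ and $\det X$ are positive. But $B=FX$ then gives $3X_{21}>2X_{11}$ and $X_{12}>2X_{22}$. Hence $X_{12}X_{21}>\frac43X_{11}X_{22}$, which contradicts $\det X>0$.

c) Let $\Lambda=M=I$ and $F=\diag(-1,1)$. By Corollary~\ref{co:design}(c), no feedback \eqref{eq:fb} is exponentially stabilizing. By Theorem~\ref{th:rapid}, the controller \eqref{eq:dyn} with $m=2$ achieves any prescribed rate.

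\section{Conclusions}\label{sec:end}

At high frequency, beams coupled through a tip mass interact only in groups with nearby natural frequencies. This leads to an exact stability criterion for the controller of \cite{CF}. For almost every stiffness matrix the groups contain at most two beams. The high-frequency condition then involves only minors of orders one and two, and two inputs give any decay rate, while one input does not stabilize the system. We have not estimated the overshoot $\mu$ or the order of the compensator in terms of $\delta$. We have also not determined the least number of inputs for every exceptional stiffness matrix.

\end{document}
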